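# The Random Hypergraph Assignment Problem with Large Parts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the hypergraph assignment problem on the complete partitioned hypergraph with $n$ parts of size $d$ on each side. The costs are i.i.d., either exponential with mean 1 or uniform on $[0,1]$. We let first $n$ and then $d$ tend to infinity. In this limit the minimum cost is asymptotic to $4\sqrt{\pi d}\,3^{-(2d+1)/3}$. The optimum splits almost every part into exactly three blocks, whose sizes are asymptotically normal with mean $d/3$ and variance $d/18$. The canonical LP relaxation has integrality gap $(64/9)^{d/3+o(d)}$, and the extended formulation by configurations has integrality gap $(3/2)^{d/3+o(d)}$.

**Keywords:** 90C27; 60C05; partitioned hypergraph; random assignment; extended formulation; integrality gap.

## 1 Introduction

The minimum cost of an assignment in $K_{n,n}$ with independent exponential costs of mean 1 tends to $\pi^2/6$, see [Aldous, 2001]. In the hypergraph assignment problem (HAP) on partitioned hypergraphs, introduced in [Borndörfer and Heismann, 2015], each vertex is replaced by a part of up to $d$ vertices, and subsets of parts are assigned to subsets of parts. A solution therefore has to decide how to split the parts as well as how to match the pieces. We ask how the optimum splits large parts when the costs are random, what it costs, and how much of this cost the LP relaxations detect.

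We answer these questions for complete partitioned hypergraphs with $n$ parts of size $d$ on each side, in the limit $n\to\infty$ followed by $d\to\infty$. The role of $\pi^2/6$ is taken by

$$\gamma=\gamma_d:=\frac{4\sqrt{\pi d}}{3^{(2d+1)/3}}.$$

Almost every part is split into three blocks. The number three has a simple explanation. Splitting each part into $s$ blocks offers roughly $s^d$ choices per part, hence $s^{2d/s}$ per hyperedge, and $s^{1/s}$ is largest for $s=3$. The block sizes are less obvious. Their limit law is normal, with only one quarter of the variance found in a uniformly random split into three blocks.

The same instances separate the two formulations of [Borndörfer and Heismann, 2015] from each other and from the integer optimum by exponential factors.

| | canonical LP | extended LP | integer optimum |
|---|---|---|---|
| value | $64^{-d/3+o(d)}$ | $(27/2)^{-d/3+o(d)}$ | $9^{-d/3+o(d)}$ |

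All these results are asymptotic in $d$. We do not prove that the optimal cost converges as $n\to\infty$ for a fixed $d\ge2$.

Section 2 defines the model, and Section 3 reviews earlier work and the results that we use. Section 4 bounds the optimal cost from below, and Section 5 shows that this bound is attained. Section 6 treats the LP relaxations. Section 7 describes the optimal hyperassignment.

## 2 Terminology

We recall the notions of [Borndörfer and Heismann, 2015] in the complete case and add random costs.

**Definition 2.1.** Let $U_1,\dots,U_n,V_1,\dots,V_n$ be disjoint sets of size $d$, called *parts*, and let $U=\bigcup U_i$ and $V=\bigcup V_i$. A *block* is a nonempty subset of a part. The *complete partitioned hypergraph* $G_{d,n}=(U,V,E)$ has a hyperedge $A\cup B$ for all blocks $A\subseteq U$ and $B\subseteq V$ with $|A|=|B|$. We call $|A|$ the *width* of this hyperedge.

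We write $\delta(v)$ and $\delta(\Pi)$ for the sets of hyperedges that meet a vertex $v$ and a part $\Pi$. The *part graph* of $S\subseteq E$ is the multigraph on the $2n$ parts in which each $e\in S$ joins the two parts that it meets.

**Definition 2.2.** A *hyperassignment* is a set of hyperedges that partitions $U\cup V$. A *configuration* at a part $\Pi$ is a set of pairwise disjoint hyperedges of $\delta(\Pi)$ that covers $\Pi$. The configurations at $\Pi$ form the set $\mathcal C_\Pi$.

**Problem 2.3 (Random HAP).**

*Input:* The hypergraph $G_{d,n}$ and i.i.d. costs $c(e)$, $e\in E$, which are either exponential with mean 1 or uniform on $[0,1]$.

*Output:* The almost surely unique hyperassignment $H^*$ that minimizes $c(H)=\sum_{e\in H}c(e)$, and its cost $\mathrm{OPT}$.

We denote by $\mathrm{LP}$ the minimum of $\sum_e c(e)x_e$ subject to

$$\sum_{e\in\delta(v)}x_e=1\quad\forall v\in U\cup V,\qquad x\ge0 .$$

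The value $\mathrm{LP}_{\rm ext}$ of the extended formulation is obtained by adding a variable $y_C\ge0$ for every configuration, together with the equations

$$\sum_{C\in\mathcal C_\Pi:\ e\in C}y_C=x_e\qquad\text{for all parts }\Pi\text{ and all }e\in\delta(\Pi). \tag{1}$$

Our lower bounds use only that the costs are nonnegative with density at most 1. It suffices to prove upper bounds for exponential costs $c$, since $1-\exp(-c)$ is then uniform and at most $c$.

**Definition 2.4.** For random variables $Y=Y_{d,n}$ and a real number $y$, we write $Y\xrightarrow{P}y$ if

$$\lim_{d\to\infty}\limsup_{n\to\infty}\ \mathbb P(|Y-y|>\varepsilon)=0\qquad\text{for every }\varepsilon>0 .$$

The symbols $o$, $O$ and $\Theta$ refer to $d\to\infty$. The corresponding estimates hold uniformly for all $n\ge n_0(d)$. An event holds *w.h.p.* if, for fixed $d$, its probability tends to 1 as $n\to\infty$.

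We need three standard estimates. Here $\mathrm e$ is Euler's number. For integers $0\le s\le m$,

$$m(m-1)\cdots(m-s+1)\ge (m/\mathrm e)^s. \tag{2}$$

For nonnegative integers $N_1,\dots,N_s$ with sum $m>0$, the method of types [Cover and Thomas, 2006, Section 11.1] gives

$$\frac{m!}{\prod_k N_k!}\prod_k\Big(\frac{N_k}{m}\Big)^{N_k}\ge(m+1)^{-s}. \tag{3}$$

Finally, put $z(k)=(k-d/3)/\sqrt d$ and $z_j=z(k_j)$. Let $\Omega$ be the set of integer triples $\mathbf k=(k_1,k_2,k_3)$ with sum $d$ and $\max_j|z_j|\le d^{1/10}$. By Stirling's formula, uniformly on $\Omega$,

$$\binom{d}{k_1,k_2,k_3}=(1+o(1))\,\frac{3^{d+3/2}}{2\pi d}\exp\Big(-\frac32\sum_j z_j^2\Big). \tag{4}$$

## 3 Relation to Other Problems

For $d=1$, Problem 2.3 is the random assignment problem. Its limit was predicted in [Mézard and Parisi, 1985] and established in [Aldous, 2001].

The closest earlier work is [Heismann and Borndörfer, 2013], which introduces the case $d=2$. It conjectures that the optimum uses half of the maximum possible number of hyperedges of width 2. With this number prescribed, it bounds the asymptotic expected cost between $0.3718$ and $1.8310$ for exponential costs. We are not aware of earlier results for larger parts. Integrality gaps in partitioned hypergraphs are studied in [Beckenbach and Borndörfer, 2016], where the gap of the maximum matching problem is bounded by $2\sqrt d$. That bound concerns packing and does not apply to minimum cost partitioning.

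Another generalization of random assignment is the multi-index problem, see [Martin et al., 2005]. There all hyperedges have the same size, so the question of how to split does not arise. Its order of magnitude was determined by means of the following theorem. A random subset $F$ of a finite set is *$q$-spread* if $\mathbb P(S\subseteq F)\le q^{|S|}$ for every set $S$.

**Theorem 3.1** ([Frankston et al., 2021, Theorem 1.7])**.** *There is an absolute constant $K$ with the following property. Let $F$ be $q$-spread with $|F|\le\ell$, and give the elements independent exponential costs of mean 1. Then the expected minimum cost of a set in the support of $F$ is at most $K\ell q$.*

The theorem is stated there for rational probabilities, which suffices by approximation, and for uniform costs, with the exponential version noted afterwards. To derive the latter, replace each element by $M$ copies and choose among them at random. This gives a $(q/M)$-spread set. Now multiply the uniform costs by $M$, let $M\to\infty$, and apply Fatou's lemma.

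Theorem 3.1 loses a constant factor. To obtain the exact constant, we apply it only to a small fragment of a hyperassignment. We produce the fragment by planting [Achlioptas and Coja-Oghlan, 2008] and posterior sampling, in a weighted version of the argument of [Mossel et al., 2022]. The idea of improving a spread bound by a finer count of fragments appears in [Kahn et al., 2021].

For the canonical relaxation we use a classical bound.

**Theorem 3.2** ([Dyer et al., 1986])**.** *Let $\hat x\ge0$ satisfy a fixed system $Ax=b$ of $m$ equations, and let $c$ have independent exponential entries of mean 1. Then $\mathbb E\min\{c^{\mathsf T}x: Ax=b,\ x\ge0\}\le m\max_j\hat x_j$.*

We also use the BK inequality [van den Berg and Kesten, 1985]. If the elements of a finite set are selected independently, then the probability that given increasing events are witnessed by pairwise disjoint sets of selected elements is at most the product of their probabilities.

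## 4 A Lower Bound

We bound the expected number of cheap hyperassignments. This number is governed by a function of the distribution of the widths. For a probability distribution $\rho$ on $\{1,\dots,d\}$, let

$$\Psi(\rho):=\sum_{P}\ \prod_{A\in P}\sqrt{\gamma\,\rho(|A|)},$$

where $P$ runs over the unordered partitions of a part into three blocks. We estimate $\Psi$ by the trace of a product of three matrices. The resulting inequality is of Loomis–Whitney type, see [Finner, 1992].

**Lemma 4.1.** *We have $\Psi(\rho)\le1+o(1)$, uniformly in $\rho$. If $\Psi(\rho_d)\to1$ along a sequence $d\to\infty$, then along this sequence the law of $z(k)$ under $\rho_d$ converges weakly to the normal law with mean 0 and variance $1/18$.*

*Proof.* Extend $\rho$ by zero to $\mathbb Z$ and put

$$W=\sum_{k_1+k_2+k_3=d}\exp\Big(-\frac32\sum_j z_j^2\Big)\sqrt{\rho(k_1)\rho(k_2)\rho(k_3)}.$$

By Hoeffding's inequality, at most $6\exp(-2d^{1/5})\,3^d$ ordered partitions have block sizes outside $\Omega$. Since $\gamma^{3/2}=8(\pi d)^{3/4}3^{-d-1/2}$, estimate (4) gives

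$$\Psi(\rho)\le(2+o(1))(\pi d)^{-1/4}\,W+o(1). \tag{5}$$

Take indices $j$ modulo 3, and let $\Gamma_j=\mathbb Z+jd/3$. For $a\in\Gamma_j$ and $b\in\Gamma_{j+1}$, the number $d/3+a-b$ is an integer. Define nonnegative matrices $M_j$ on $\Gamma_j\times\Gamma_{j+1}$ by

$$M_j(a,b)^2=\rho(d/3+a-b)\cdot\frac{6}{\sqrt{\pi d}}\exp\Big(-\frac{9(a+b)^2}{d}\Big).$$

For fixed $a-b$, the sum $a+b$ runs through a coset of $2\mathbb Z$, over which the second factor sums to $1+o(1)$. Hence the Frobenius norms satisfy $\|M_j\|_F=1+o(1)$.

In $\operatorname{tr}(M_1M_2M_3)=\sum\prod_jM_j(a_j,a_{j+1})$, group the terms by the values $k_j=d/3+a_j-a_{j+1}$. Within a group, $s=a_1+a_2+a_3$ runs through a coset of $3\mathbb Z$. Moreover,

$$\sum_j(a_j+a_{j+1})^2=\frac d3\sum_jz_j^2+\frac43s^2,\qquad \sum_s\exp\Big(-\frac{6s^2}{d}\Big)=\frac{1+o(1)}3\sqrt{\frac{\pi d}6}.$$

The trace therefore equals $(2+o(1))(\pi d)^{-1/4}W$. For each $j$, the Cauchy–Schwarz inequality gives

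$$\operatorname{tr}(M_1M_2M_3)\le\|M_j\|_{\rm op}\|M_{j+1}\|_F\|M_{j+2}\|_F\le1+o(1). \tag{6}$$

Together with (5), this proves the first statement.

Now suppose that $\Psi(\rho_d)\to1$. Then the trace tends to 1, and by (6) so does each operator norm. Hence $\|M_j-u_jv_j^{\mathsf T}\|_F\to0$ for top singular unit vectors $u_j,v_j$, which can be chosen nonnegative. It follows that $\prod_j\langle v_j,u_{j+1}\rangle\to1$, so $\|v_j-u_{j+1}\|\to0$. By Cauchy–Schwarz,

$$\sum_{a,b}\big|M_j(a,b)^2-u_j(a)^2u_{j+1}(b)^2\big|\to0. \tag{7}$$

Fix $\xi\in\mathbb R$ and put $\varphi_j=\sum_au_j(a)^2\exp(\mathrm i\xi a/\sqrt d)$, so that $|\varphi_j|\le1$. Integrating $\exp(\mathrm i\xi(a+b)/\sqrt d)$ against the two measures in (7) gives

$$\varphi_j\varphi_{j+1}\to\exp(-\xi^2/36)\qquad\text{for all }j .$$

Thus $\varphi_3$ is bounded away from zero, and $\varphi_1-\varphi_2\to0$. Consequently $\varphi_1\overline{\varphi_2}=|\varphi_1\varphi_2|+o(1)\to\exp(-\xi^2/36)$. Integrating $\exp(\mathrm i\xi(a-b)/\sqrt d)$ instead shows that the characteristic function of $z(k)$ under $\rho_d$ is $\varphi_1\overline{\varphi_2}+o(1)$. Lévy's continuity theorem completes the proof. ∎

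For a hyperassignment $H$, let $\rho_H$ be the empirical distribution of its widths. Let $\operatorname{irr}(H)$ be the number of parts that $H$ does not split into exactly three blocks.

**Lemma 4.2.** *Uniformly for $0<x\le2$ and nonempty sets $\mathcal R$ of distributions,*

$$\sum_{H:\ \rho_H\in\mathcal R}2^{\operatorname{irr}(H)}\,\mathbb P\big(c(H)\le x\gamma\big)\le(dn+1)^{2d}\Big(x^{3/2}\sup_{\rho\in\mathcal R}\Psi(\rho)+o(1)\Big)^{2n}.$$

*Proof.* Fix the number $N_k$ of hyperedges of each width $k$. There are at most $(dn+1)^d$ ways to do this. Put $m=\sum_kN_k\le dn$ and $\rho(k)=N_k/m$.

Given partitions of all $2n$ parts with $N_k$ blocks of size $k$ on each side, there are $\prod_kN_k!$ ways to match the blocks. Each resulting hyperassignment has cost at most $x\gamma$ with probability at most $(x\gamma)^m/m!$. By (3),

$$\frac{(x\gamma)^m}{m!}\prod_kN_k!\le(dn+1)^d\prod_k\big(x\gamma\rho(k)\big)^{N_k}=(dn+1)^d\prod_A\sqrt{x\gamma\rho(|A|)},$$

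where $A$ runs over the blocks on both sides.

Multiply the last product by $2^{\operatorname{irr}}$ and sum over all choices of partitions, dropping the condition on the numbers of blocks. The sum factors over the $2n$ parts. In each factor, the partitions into three blocks contribute $x^{3/2}\Psi(\rho)$. The others contribute at most

$$2\sum_{s\ne3}\frac{s^d}{s!}(2\gamma)^{s/2}\le 2\Big(\max_{s\ne3}s\,3^{-s/3}\Big)^d\exp\big(O(d^{1/4})\big)=o(1),$$

because the maximum equals $(8/9)^{1/3}$, attained at $s=2$. ∎

**Corollary 4.3.** *For every $\varepsilon\in(0,1)$ and all sufficiently large $d$, w.h.p. $\mathrm{OPT}>(1-\varepsilon)\gamma$.*

*Proof.* Apply Lemmas 4.1 and 4.2 with $x=1-\varepsilon$ and the set of all distributions. ∎

## 5 The Optimal Cost

To match the lower bound, we construct a random hyperassignment with the Gaussian widths suggested by Lemma 4.1. Put $N=3n$. For $S\subseteq E$, let $b(S)$ be the number of parts of degree 1 or 2 in the part graph of $S$.

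**Lemma 5.1.** *For large $d$ and $n\ge n_0(d)$, there are a number $q=(1+o(1))\,\mathrm e\gamma/N$ and a random hyperassignment $H$ with a 3-regular part graph such that*

$$\mathbb P(S\subseteq H)\le\min\big\{\mathrm e^{2|S|},(n+1)^{2d^2}\big\}\ q^{|S|}\ 0.8^{\,d\,b(S)}\qquad\text{for all }S\subseteq E. \tag{8}$$

*For every fixed $\alpha>0$, the part graph of $H$ has at most $\alpha n$ components w.h.p.*

*Proof.* Let $\mu$ be the probability distribution on $\Omega$ proportional to $\exp(-6\sum_jz_j^2)$, and let $\rho$ be the common law of its three coordinates. Writing $z_2=-z_1/2+u$, we have $6\sum_jz_j^2=9z_1^2+12u^2$. For every $z_1$ that occurs, the range of $u$ includes all lattice values with $|u|\le d^{1/10}/2$. Summing over $u$ and then over $z_1$ gives, uniformly on the supports,

$$\mu(\mathbf k)=(1+o(1))\frac{6\sqrt3}{\pi d}\exp\Big(-6\sum_jz_j^2\Big),\qquad\rho(k)=(1+o(1))\frac{3}{\sqrt{\pi d}}\exp\big(-9z(k)^2\big). \tag{9}$$

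Fix nonnegative integers $n_{\mathbf k}$ with sum $n$ such that $n_{\mathbf k}/n\to\mu(\mathbf k)$ as $n\to\infty$. We construct $H$ in three steps.

1. Independently on the two sides, assign triples to the parts uniformly at random, using each $\mathbf k$ exactly $n_{\mathbf k}$ times.
2. Split each part by a uniformly random ordered partition with the assigned block sizes. Both sides now have the same deterministic number $N_k$ of blocks of size $k$, and $N_k/N\to\rho(k)$.
3. For each $k$, match these blocks by a uniformly random bijection.

Suppose that $\mathbb P(S\subseteq H)>0$. In each part $\Pi$ that it meets, $S$ prescribes a set $S_\Pi$ of one, two or three disjoint blocks. Let $\sigma_\Pi$ be the probability that the partition of $\Pi$ contains these blocks.

Compare Step 1 with independent draws from $(n_{\mathbf k}/n)$. By (2), the probability of an event concerning $a$ given parts on one side is larger by a factor of at most $\mathrm e^a$. The factor is also at most $(n+1)^{d^2}$ by (3), because Step 1 amounts to conditioning the independent draws on their counts, and $|\Omega|\le d^2$. Given the blocks, (2) shows that Step 3 produces $S$ with probability at most the product of $\mathrm e/N_k$ over the widths $k$ of the members of $S$. Therefore

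$$\mathbb P(S\subseteq H)\le\min\big\{\mathrm e^{2|S|},(n+1)^{2d^2}\big\}\Big((1+o(1))\frac{\mathrm e\gamma}N\Big)^{|S|}\prod_\Pi w_\Pi,$$

where

$$w_\Pi=\sigma_\Pi\prod_{A\in S_\Pi}\big(\gamma\rho(|A|)\big)^{-1/2}.$$

If $|S_\Pi|=3$, then $\sigma_\Pi=(6+o(1))\mu(\mathbf k)/\binom d{k_1,k_2,k_3}$. By (4) and (9), both this number and $\prod_A\sqrt{\gamma\rho(|A|)}$ are equal to

$$(24+o(1))\,3^{-d}\exp\Big(-\frac92\sum_jz_j^2\Big).$$

So $w_\Pi=1+o(1)$, and these factors can be absorbed into $q$.

If $|S_\Pi|=2$, the third block $A$ is determined, and $w_\Pi=(1+o(1))\sqrt{\gamma\rho(|A|)}=O(3^{-d/3})$. If $S_\Pi$ is a single block of size $k$, then $\sigma_\Pi=(3+o(1))\rho(k)/\binom dk$, and $w_\Pi\le(4/9)^{d/3+o(d)}$. In both cases $w_\Pi\le0.8^d$ for large $d$. This proves (8).

A component on $2s$ parts has $3s$ hyperedges. By (8), the expected number of such components is at most $n^{2s-3s}$ times a constant depending on $d$ and $s$. Hence w.h.p. every component has at least $2/\alpha$ parts. ∎

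**Theorem 5.2.** *The optimal cost of the random HAP satisfies*

$$\lim_{d\to\infty}\limsup_{n\to\infty}\ \mathbb E\left|\frac{\mathrm{OPT}}{4\sqrt{\pi d}\;3^{-(2d+1)/3}}-1\right|=0 .$$

*Proof.* Fix $\varepsilon\in(0,1/2)$. By Corollary 4.3 and the identity $|y-1|=(y-1)+2\max\{1-y,0\}$, it suffices to show for exponential costs and all large $d$ that

$$\limsup_{n\to\infty}\mathbb E\,\mathrm{OPT}\le(1+C\varepsilon)\gamma, \tag{10}$$

where $C$ is an absolute constant.

*Planting.* Let $H$ be as in Lemma 5.1, with law $\nu$, and write $\nu[S]=\mathbb P(S\subseteq H)$. Let $c'$ be a vector of i.i.d. exponential costs of mean 1, independent of $H$. Put $\beta=N/((1+\varepsilon)\gamma)$, and define

$$\tilde c(e)=\begin{cases}c'(e)/\beta&\text{if }e\in H,\\ c'(e)&\text{otherwise.}\end{cases}$$

With $L(y)=\beta\exp(-(\beta-1)y)$, the density of the law of $\tilde c$ with respect to that of $c'$, evaluated at $\tilde c$, is

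$$Z=\sum_J\nu(J)\prod_{e\in J}L(\tilde c(e)).$$

In particular,

$$\mathbb P(Z\le t)\le t\qquad\text{for all }t>0. \tag{11}$$

Draw a hyperassignment $H'$ with probabilities proportional to the terms of $Z$. This is the conditional law of $H$ given $\tilde c$, so $(H',\tilde c)$ has the same law as $(H,\tilde c)$. By the law of large numbers, w.h.p.

$$c'(H'\setminus H)\le\tilde c(H')\le(1+2\varepsilon)\gamma. \tag{12}$$

*The overlap is small.* We claim that for large $d$, w.h.p.

$$|H\cap H'|\le\varepsilon^2N. \tag{13}$$

Let $Z^+$ be the part of $Z$ with $|J\cap H|>\varepsilon^2N$. Given $H$ and $\tilde c$, the probability that (13) fails is $Z^+/Z$. Let $Y$ be the conditional expectation of $Z^+$ given $H$ and the costs on $H$. Since $\mathbb E\,L(c'(e))=1$,

$$Y\le\sum_{S\subseteq H,\ |S|>\varepsilon^2N}\nu[S]\prod_{e\in S}L(\tilde c(e)).$$

Choose $s\in(0,1)$, depending only on $\varepsilon$, such that $(1+s)^{1/s}>\mathrm e/(1+\varepsilon)$. For $e\in H$,

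$$q^s\,\mathbb E\big[L(\tilde c(e))^s\mid H\big]=\frac{(q\beta)^s}{1+s-s/\beta}=\frac{(\mathrm e/(1+\varepsilon))^s}{1+s}+o(1).$$

For large $d$ this is at most some $\theta<1$ that depends only on $\varepsilon$. The function $y\mapsto y^s$ is subadditive, so (8) yields

$$\mathbb E[Y^s\mid H]\le(n+1)^{2d^2}\,\theta^{\varepsilon^2N}\sum_{S\subseteq H}0.8^{\,sd\,b(S)}.$$

To bound the last sum, record the parts of degree 1 or 2 in $S$ and, at each of them, which of the six possible subsets of incident hyperedges lies in $S$. At any other part, the three hyperedges of $H$ lie all inside or all outside $S$. One further bit for each component of $H$ therefore determines $S$. If $H$ has $\kappa$ components, the sum is at most

$$2^{\kappa}\big(1+6\cdot0.8^{sd}\big)^{2n}.$$

By Lemma 5.1, for large $d$ there is thus an $\eta>0$ such that w.h.p. $\mathbb E[Y^s\mid H]\le\exp(-4s\eta n)$. Two applications of Markov's inequality give $Y\le\exp(-3\eta n)$ and then $Z^+\le\exp(-2\eta n)$, both w.h.p. By (11), w.h.p. $Z\ge\exp(-\eta n)$. This proves (13).

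*Completion.* Call $c'$ *good* if, conditionally on $c'$, the inequalities (12) and (13) hold together with probability at least $1/2$. Then $c'$ is good w.h.p.

Fix a good $c'$ and condition on (12) and (13). Before conditioning, $H$ is independent of $c'$ and is $8q$-spread by (8). After conditioning, its subset $F=H\cap H'$ is therefore $16q$-spread. Every set $F$ in the support has at most $\varepsilon^2N$ elements and extends to a hyperassignment $H'$ with $c'(H'\setminus F)\le(1+2\varepsilon)\gamma$.

Let $c''$ be an independent copy of $c'$. Then

$$c=\min\{c'/(1-\varepsilon),\ c''/\varepsilon\}$$

is a vector of i.i.d. exponential costs of mean 1. Theorem 3.1, applied to $F$ and $c''$, shows that for good $c'$,

$$\mathbb E[\mathrm{OPT}\mid c']\le\frac{1+2\varepsilon}{1-\varepsilon}\,\gamma+16K\varepsilon Nq .$$

For any other $c'$, the same theorem applied to $H$ and $c''$ gives the bound $8KNq/\varepsilon$. Since $Nq\le3\gamma$ and $c'$ is good w.h.p., (10) follows. ∎

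## 6 LP Relaxations

We now determine the exponential rates of both relaxations. Put

$$\lambda=(27/2)^{1/3}.$$

For the extended formulation, the lower bound comes from repeatedly deleting cheap hyperedges that lie in no cheap configuration.

**Lemma 6.1.** *With probability $1-o(1)$, we have $\mathrm{LP}_{\rm ext}\ge\lambda^{-d}\exp(-O(\sqrt d\log d))$.*

*Proof.* Put $T=\lceil\sqrt d\rceil$, $\theta=4^{-T}$ and $\tau=\theta^2\lambda^{-d}/2$. Let $E_0$ be the set of hyperedges of cost at most $\tau/n$. Let $E_{t+1}$ consist of those $e\in E_t$ that, at each of their two parts, lie in a configuration contained in $E_t$.

Let $(x,y)$ be feasible, and write $x(S)=\sum_{e\in S}x_e$. A configuration has at most $d$ members, so (1) gives

$$x(E_t\setminus E_{t+1})\le d\sum_\Pi\ \sum_{C\in\mathcal C_\Pi:\ C\not\subseteq E_t}y_C\le2d\,x(E\setminus E_t).$$

Thus $x(E\setminus E_T)\le(2d+1)^T\,x(E\setminus E_0)$. We also have $x(E)\ge n$ and $x_e\le1$ for all $e$. If $|E_T|\le n/2$, then the cost of $x$ is at least $\frac\tau2(2d+1)^{-T}$, as required. It remains to prove that $\mathbb E|E_T|=o(1)\,n$.

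We define *$t$-certificates* of a block $A\subseteq\Pi$ recursively. The 0-certificate is the empty set. To form a $(t+1)$-certificate, take a partition $P$ of $\Pi\setminus A$. For each $B\in P$, take a hyperedge $B\cup B'$ and a $t$-certificate of $B'$. The certificate is the set of all hyperedges so chosen, and we require that none is chosen twice.

Let $a_t(k)$ be the probability that a given block of size $k$ has a $t$-certificate in $E_0$, and put

$$p_t(k)=\tau\binom dk a_t(k),\qquad p_t=\max_{1\le k<d}p_t(k).$$

There are $n\binom d{|B|}$ choices of $B'$, and a given hyperedge lies in $E_0$ with probability at most $\tau/n$. The union bound and the BK inequality give

$$p_{t+1}(k)\le\tau\binom dk\sum_P\prod_{B\in P}p_t(|B|). \tag{14}$$

We claim that $p_{t+1}(k)\le\theta p_t$ for $k<d$. This is clear if $\tau\binom dk\le\theta p_t$, so assume that $p_t<\theta^{-1}\tau\binom dk$. Suppose that $P\cup\{A\}$ has $m\ge2$ blocks, and let $k_1,\dots,k_{m-2}$ be the sizes of its $m-2$ smallest blocks. Then

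$$\prod_{B\in P}p_t(|B|)\le\theta^{-1}p_t\prod_{j=1}^{m-2}\tau\binom d{k_j}.$$

Indeed, we bound $p_t(|B|)$ by $\tau\binom d{|B|}$ for these small blocks and by $p_t$ for the others. If $A$ is one of the small blocks, then two factors $p_t$ occur, and we apply the assumption to one of them.

Let $h$ be the binary entropy function with natural logarithms. It is concave and increasing on $[0,1/2]$, and $\sum_jk_j\le(m-2)d/m$. Hence $\prod_j\binom d{k_j}\le\exp\big((m-2)\,d\,h(1/m)\big)$. A part admits at most $m^d/(m-1)!$ pairs $(A,P)$ with $|P|=m-1$. Finally,

$$m\exp\big((m-2)h(1/m)\big)=\lambda_m^{m-1},\qquad\text{where }\lambda_m=\frac m{m-1}(m-1)^{2/m}.$$

We have $\lambda_2=2$, $\lambda_3=\lambda>2.38$, $\lambda_4<2.31$ and $\lambda_5<2.18$. Both factors of $\lambda_m$ decrease for $m\ge5$, so $\lambda_m\le\lambda$ for all $m$. Now (14) gives

$$p_{t+1}(k)\le\theta^{-1}p_t\sum_{m\ge2}\frac{(\tau\lambda^d)^{m-1}}{(m-1)!}=\theta^{-1}p_t\big(\exp(\theta^2/2)-1\big)\le\theta p_t,$$

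as claimed. Since $p_0\le\tau2^d\le1$, it follows that $p_T\le\theta^T\le4^{-d}$.

Let $e\in E_T$. Starting from the block $e\cap U$, unfold the definition of $E_T,E_{T-1},\dots,E_1$, always continuing at the opposite blocks of the new hyperedges. The hyperedges found, including $e$, are the last steps of distinct non-backtracking walks in the part graph that start with $e$. If they are all different, then $e\cap U$ has a $T$-certificate in $E_0\setminus\{e\}$.

Otherwise $e$ lies in a connected subgraph of the part graph of $E_0$ that has at most $2T+2$ edges and contains a cycle. Such a subgraph has at least as many edges as vertices. The expected number of hyperedges in these subgraphs is therefore at most a constant $C_d$ independent of $n$. Counting the hyperedges of width $d$ separately, we obtain

$$\mathbb E|E_T|\le n\sum_{k=1}^{d-1}\binom dkp_T(k)+n\tau+C_d\le(2^{-d}+\tau)\,n+C_d .\qquad∎$$

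For the upper bound we average exponentially many configurations at every part.

**Lemma 6.2.** *We have $\mathbb E\,\mathrm{LP}_{\rm ext}=O(d^{3/4}\lambda^{-d})$.*

*Proof.* Fix integers $d_1+d_2+d_3=d$ with $|d_i-d/3|<1$, and put

$$Q=\binom d{d_1},\qquad R=\binom d{d_1,d_2,d_3},\qquad r=\Big\lceil\sqrt{Q^3/R}\,\Big\rceil,\qquad p=\frac rQ .$$

By Stirling's formula, $p^2=\Theta(Q/R)=o(1)$, $r/R=\Theta(p^3)$ and $p^2/r=\Theta(d^{3/4}\lambda^{-d})$.

We first work in one part. A *labeled block* is a block of size $d_i$ together with the label $i$. A *group* is a set of one, two or three pairwise disjoint labeled blocks with distinct labels. Draw $2r$ independent uniform groups of size three, and call them *samples*.

Condition on one sample and consider one of its labeled blocks. This block occurs in another sample with probability $O(p)$. It belongs to $O(R/Q)$ groups of size two and to $O(R/Q)$ groups of size three. Apart from subsets of the given sample, such a group consists entirely of sampled blocks with probability $O(p)$ and $O(p^2+r/R)=O(p^2)$, respectively. The expected numbers of these groups are thus $O(1/p)$ and $O(1)$.

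Call a sample *good* if each of its labeled blocks

- occurs in no other sample, and
- lies in at most $D/p$ groups of size two and at most $D$ groups of size three that consist of sampled blocks.

For a suitable absolute constant $D$ and large $d$, a sample is good with probability at least $3/4$. Hence at least $r$ samples are good with probability at least $1/2$. Condition on this event, keep the first $r$ good samples, and let $\mathcal F$ be the set of their $3r$ labeled blocks.

We show that $\mathcal F$ is $O(p)$-spread. Let $\mathcal A$ be nonempty with $\mathbb P(\mathcal A\subseteq\mathcal F)>0$. Then the groups contained in $\mathcal A$ satisfy the bounds $D/p$ and $D$. If $\mathcal A\subseteq\mathcal F$, then $\mathcal A$ splits into groups that lie in different samples. Let $w(g)$ be $2rp^{-|g|}$ times the probability that one unconditioned sample contains the group $g$. For $|g|=1,2,3$, this is $O(1)$, $O(p)$ and $O(1)$, respectively. Summing over the splittings and charging each group to its first member in a fixed order, we get

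$$\mathbb P(\mathcal A\subseteq\mathcal F)\le2p^{|\mathcal A|}\prod_{A\in\mathcal A}\Big(1+\sum_{g:\ A\in g\subseteq\mathcal A}w(g)\Big)\le\big(O(p)\big)^{|\mathcal A|}.$$

Now take an independent copy of $\mathcal F$ in every part. Index the parts on each side by $\mathbb Z/n\mathbb Z$, and cut this cycle into four intervals whose lengths differ by at most one. For each interval $I$ and label $i$, choose a uniformly random bijection between the blocks with label $i$ in the parts $U_a$, $a\in I$, and those in the parts $V_b$, $b\in I+i\lfloor n/3\rfloor$. Let $F$ be the resulting set of hyperedges.

For large $n$, the intervals have length at most $\lfloor n/3\rfloor$. The two parts of a hyperedge of $F$ then determine its label. In particular, $|F|=3rn$, and the three hyperedges at a kept sample lead to three different parts. They are therefore disjoint and form a configuration. Giving the value $1/r$ to these configurations and to the hyperedges of $F$ yields a feasible solution of cost $c(F)/r$.

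A set $S$ with $\mathbb P(S\subseteq F)>0$ prescribes $2|S|$ different labeled blocks. By the spread of $\mathcal F$ and (2), the set $F$ is $O(p^2/(rn))$-spread. Theorem 3.1 gives

$$\mathbb E\,\mathrm{LP}_{\rm ext}\le\frac1r\cdot K\cdot3rn\cdot O\Big(\frac{p^2}{rn}\Big)=O\Big(\frac{p^2}r\Big).\qquad∎$$

**Theorem 6.3.** *For the random HAP,*

$$\mathrm{LP}^{1/d}\xrightarrow{P}\frac14\qquad\text{and}\qquad\mathrm{LP}_{\rm ext}^{1/d}\xrightarrow{P}\Big(\frac2{27}\Big)^{1/3}.$$

*Consequently, the integrality gaps satisfy*

$$\Big(\frac{\mathrm{OPT}}{\mathrm{LP}}\Big)^{1/d}\xrightarrow{P}\Big(\frac{64}9\Big)^{1/3}\approx1.923,\qquad\Big(\frac{\mathrm{OPT}}{\mathrm{LP}_{\rm ext}}\Big)^{1/d}\xrightarrow{P}\Big(\frac32\Big)^{1/3}\approx1.145 .$$

*Proof.* The statement on $\mathrm{LP}_{\rm ext}$ follows from Lemmas 6.1 and 6.2 and Markov's inequality.

Every vertex lies in $n\binom{2d-1}d$ hyperedges. Theorem 3.2, applied to the constant feasible vector, gives $\mathbb E\,\mathrm{LP}\le2d/\binom{2d-1}d=4^{-d+o(d)}$.

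Conversely, the sets $\delta(U_i)$ are disjoint, have at most $n4^d$ members each, and satisfy $x(\delta(U_i))\ge1$ for every feasible $x$. Independently for each $i$, all costs in $\delta(U_i)$ exceed $4^{-d}/(2n)$ with probability at least $1/2$. Hence w.h.p. $\mathrm{LP}\ge4^{-d}/5$.

The gaps follow because $\mathrm{OPT}^{1/d}\xrightarrow{P}9^{-1/3}$ by Theorem 5.2. ∎

## 7 Structure of the Optimum

By Theorem 5.2, the first moment bound of Section 4 is asymptotically exact. Hyperassignments for which this bound is worse by a constant factor are therefore too expensive to be optimal. This determines the shape of $H^*$. Let $\Phi$ denote the standard normal distribution function.

**Theorem 7.1.** *The optimal hyperassignment $H^*$ of the random HAP splits almost every part into exactly three blocks, that is,*

$$\frac{\operatorname{irr}(H^*)}{2n}\xrightarrow{P}0 .$$

*Its widths are asymptotically normal with mean $d/3$ and variance $d/18$, that is, for every $t\in\mathbb R$,*

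$$\rho_{H^*}\Big(\big\{k:\ k\le d/3+t\sqrt{d/18}\big\}\Big)\xrightarrow{P}\Phi(t).$$

*Proof.* Fix $\varepsilon>0$. By Theorem 5.2, for each fixed $x>1$ we have $c(H^*)\le x\gamma$ with probability $1-o(1)$.

Choose $x\in(1,2]$ with $x^{3/2}<2^{\varepsilon}$. By Lemmas 4.1 and 4.2, the expected number of hyperassignments with $c(H)\le x\gamma$ and $\operatorname{irr}(H)\ge2\varepsilon n$ is at most

$$(dn+1)^{2d}\big(2^{-\varepsilon}x^{3/2}+o(1)\big)^{2n}.$$

For large $d$, this tends to zero as $n\to\infty$. The first statement follows.

For the second statement, let $\mathcal R_d$ be the set of distributions $\rho$ for which the mass of $\{k:\ z(k)\le t/\sqrt{18}\}$ differs from $\Phi(t)$ by at least $\varepsilon$. By Lemma 4.1, there is a constant $\psi\in(0,1)$ such that $\Psi(\rho)\le\psi$ for all large $d$ and all $\rho\in\mathcal R_d$. Choose $x\in(1,2]$ with $x^{3/2}\psi<1$. By Lemma 4.2, for large $d$, w.h.p. no hyperassignment $H$ with $\rho_H\in\mathcal R_d$ has cost at most $x\gamma$. Hence $\rho_{H^*}\notin\mathcal R_d$ with probability $1-o(1)$. ∎

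## References

[Achlioptas and Coja-Oghlan, 2008] D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. *Proc. 49th FOCS*, 793–802.

[Aldous, 2001] D. Aldous. The ζ(2) limit in the random assignment problem. *Random Structures & Algorithms* 18, 381–418.

[Beckenbach and Borndörfer, 2016] I. Beckenbach and R. Borndörfer. An approximation result for matchings in partitioned hypergraphs. *Operations Research Proceedings 2014*, 31–36.

[van den Berg and Kesten, 1985] J. van den Berg and H. Kesten. Inequalities with applications to percolation and reliability. *Journal of Applied Probability* 22, 556–569.

[Borndörfer and Heismann, 2015] R. Borndörfer and O. Heismann. The hypergraph assignment problem. *Discrete Optimization* 15, 15–25. Also ZIB-Report 12-14, revised June 2013.

[Cover and Thomas, 2006] T. Cover and J. Thomas. *Elements of Information Theory*, 2nd edition. Wiley.

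[Dyer et al., 1986] M. Dyer, A. Frieze and C. McDiarmid. On linear programs with random costs. *Mathematical Programming* 35, 3–16.

[Finner, 1992] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability* 20, 1893–1901.

[Frankston et al., 2021] K. Frankston, J. Kahn, B. Narayanan and J. Park. Thresholds versus fractional expectation-thresholds. *Annals of Mathematics* 194, 475–495.

[Heismann and Borndörfer, 2013] O. Heismann and R. Borndörfer. The random hypergraph assignment problem. *Proc. 16th International Multiconference Information Society*, 599–602.

[Kahn et al., 2021] J. Kahn, B. Narayanan and J. Park. The threshold for the square of a Hamilton cycle. *Proceedings of the AMS* 149, 3201–3208.

[Martin et al., 2005] O. Martin, M. Mézard and O. Rivoire. Random multi-index matching problems. *Journal of Statistical Mechanics*, P09006.

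[Mézard and Parisi, 1985] M. Mézard and G. Parisi. Replicas and optimization. *Journal de Physique Lettres* 46, 771–778.

[Mossel et al., 2022] E. Mossel, J. Niles-Weed, N. Sun and I. Zadik. A second moment proof of the spread lemma. arXiv:2209.11347.
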